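\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{fullpage}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{hyperref}
\allowdisplaybreaks

\newtheorem{thrm}{Theorem}
\newtheorem{lemma}[thrm]{Lemma}

\newcommand{\cstar}{c_\star}
\newcommand{\MOV}{\mathrm{MoV}}
\newcommand{\FF}{\mathbb{F}}
\newcommand{\KK}{\mathbb{K}}
\newcommand{\MM}{\mathbb{M}}
\newcommand{\Ex}{\mathbf{E}}
\newcommand{\NP}{\mathit{NP}}
\newcommand{\QP}{\mathit{QP}}
\newcommand{\SUBEXP}{\mathit{SUBEXP}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Tr}{Tr}

\title{\textbf{Election Control with Unknown Preferences Is Almost-Polynomially\\ Hard in the PLTR Model, unless $\NP\subseteq\QP$}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In election control through social influence, a controller chooses the voters from whom a campaign starts, so as to improve the margin of victory of a target candidate. Abouei Mehrizi, Cor\`o, Cruciani, and D'Angelo introduced the Probabilistic Linear Threshold Ranking (PLTR) model, where the controller knows only a probability distribution for each vote. They showed that this problem is at least as hard to approximate as Densest $k$-Subgraph, and deduced almost-polynomial inapproximability from the Exponential Time Hypothesis (ETH) and its gap version.

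We prove almost-polynomial inapproximability under much weaker assumptions. With $n$ voters and two candidates, no polynomial-time algorithm has ratio $2^{-(\log n)^{1-\epsilon}}$, for any fixed $\epsilon>0$, unless $\NP$ has quasi-polynomial-time algorithms. None has ratio $n^{-1/(\log\log n)^{10}}$, unless $\NP$ can be solved in time $2^{N^{\delta}}$ for every $\delta>0$. Both bounds come from a new deterministic reduction, and they also hold for Densest $k$-Subgraph itself. The reduction uses alternating multilinear forms to prevent a solution from concentrating its budget on a small part of the instance.
\end{abstract}

\section{Introduction}

A political message placed with a few users of a social network may reach many voters and change how they vote. It is therefore natural to ask how well an agent with limited computing power can choose those users. The answer depends on how voters react to the message and on what the agent knows about them.

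Wilder and Vorobeychik~\cite{WV} formulated this question as the \emph{election control} problem, building on the diffusion models of Kempe et al.~\cite{KKT}. They gave constant-factor algorithms for plurality voting, and Cor\`o et al.~\cite{CCDP} did so for scoring rules. Castiglioni et al.~\cite{CFGL} studied richer forms of manipulation. Abouei Mehrizi et al.~\cite{ACCD} considered voters whose preferences are hidden, and defined the PLTR model and a relaxation of it. They approximate the relaxed problem within a constant. For PLTR they give an approximation-preserving reduction from Densest $k$-Subgraph (D$k$S), the problem of finding $k$ nodes that induce as many edges as possible.

The strength of that reduction depends on what is known about D$k$S. The algorithm of Bhaskara et al.~\cite{BCCFV} has ratio $n^{-1/4-\epsilon}$. Hardness results are known under average-case assumptions~\cite{Feige,MRS} and under the Small Set Expansion conjecture~\cite{RS10}. Khot~\cite{Khot} excluded an approximation scheme, assuming that $\NP$ has no randomized subexponential algorithms. Rashkovits~\cite{Rash} recently derived $\NP$-hardness for some constant ratio from results announced for Sparsest Cut, and reports a similar result of Czupor.

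Far stronger ratios are due to Manurangsi~\cite{Man}: $n^{-1/(\log\log n)^c}$ for a constant $c$ under ETH, and $n^{-o(1)}$ under Gap-ETH. These are the strongest bounds stated for PLTR in~\cite{ACCD}. Their proof turns a formula of size $N$ into a graph with at least $2^{\sqrt N}$ nodes, so it needs a very strong lower bound for satisfiability. Moreover, recent work treats ETH as refuted~\cite{MIT}. The revised version of~\cite{Man} assumes Almost-ETH instead, namely that 3SAT has no $2^{N^{1-\delta}}$-time algorithm for any $\delta>0$.

\paragraph{Contribution.}
We show that the hardness of PLTR does not depend on any hypothesis of this kind. In Section~\ref{sec:hardness} we exclude the ratio $2^{-(\log n)^{1-\epsilon}}$ if $\NP$ has no quasi-polynomial-time algorithms. We also exclude the ratio $n^{-1/(\log\log n)^{10}}$, which has the form previously obtained from ETH, if $\NP$ has no subexponential algorithms. For the latter it suffices that 3SAT has no $2^{N^\delta}$-time algorithm for \emph{some} $\delta>0$. The same statements hold for D$k$S. Our reduction takes superpolynomial time, so we do not prove $\NP$-hardness. Nor do we exclude every ratio $n^{-o(1)}$.

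Section~\ref{sec:reduction} contains the reduction. Its plan follows the quasi-random PCP of Khot~\cite{Khot}: a homogeneous linear test is composed with Hadamard codes, the intended solution is the kernel of a linear map, and on unsatisfiable inputs every set behaves roughly like a random one. Two features make the gap large. First, we encode the witness by alternating forms. This lets us glue the Hadamard codes together so that every set has nearly the same density in nearly all of them. Second, each constraint is a long curve, parametrized by a subfield, along which the intended labels form a Reed--Solomon codeword of small dimension. All dimensions are polylogarithmic and independent of the field, so enlarging the field enlarges the gap at little cost.

Several other ingredients are borrowed. We use the rank-one linearization of quadratic equations~\cite{ALMSS,KS}, the sum-check method~\cite{LFKN}, the plane-versus-point test~\cite{RazSafra}, and Fourier analysis in the style of H\aa stad~\cite{Has}. Gluing local encodings along subspaces is familiar from~\cite{KMS}, and local codes of small dimension appear in the D$k$S integrality gaps of~\cite{BCGVZ}. The final step, from graphs to elections, is that of~\cite{ACCD}.

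\section{Influence Model and Problem Statement}

\paragraph{Background.}
In the Linear Threshold Model~\cite{KKT}, each edge $(u,v)$ of a directed graph $G=(V,E)$ has a weight $b_{uv}\ge0$, and the weights entering a node sum to at most $1$. Every node draws an independent uniform threshold from $[0,1]$. Initially the nodes of a seed set $S$ are active. Another node becomes active once the total weight of its edges from active nodes reaches its threshold. We write $A$ for the final set of active nodes.

\paragraph{Notation.}
We let $n=|V|$, and logarithms are in base $2$. In an undirected graph, $e(S)$ is the number of edges induced by $S$. We use the classes
\[
\QP=\bigcup_{c>0}\mathit{DTIME}\big(2^{(\log N)^c}\big),\qquad
\SUBEXP=\bigcap_{\delta>0}\mathit{DTIME}\big(2^{N^\delta}\big).
\]

\paragraph{PLTR Model.}
Every node $v$ is a voter with a probability distribution $\pi_v$ over the candidates, one of whom is the target $\cstar$. For $v\in A$, let $\iota_v$ be the total weight of the edges from $A$ to $v$. The campaign changes the distribution of $v$ to
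\[
\tilde\pi_v(\cstar)=\frac{\pi_v(\cstar)+\iota_v}{1+\iota_v},\qquad
\tilde\pi_v(c)=\frac{\pi_v(c)}{1+\iota_v}\quad(c\ne\cstar).
\]
Inactive voters keep their distributions. The score of a candidate $c$ is $F(c,S)=\Ex\sum_v\tilde\pi_v(c)$. In~\cite{ACCD} all probabilities and edge weights are required to be at least inverse polynomial in $n$, and our instances meet this requirement.

\paragraph{Problem Statement.}
Given a budget $B$, \emph{constructive election control} asks for a set $S$ of at most $B$ seeds that maximizes the change in the margin of victory,
\[
\MOV(S)=\Big(F(\cstar,S)-\max_{c\ne\cstar}F(c,S)\Big)-\Big(F(\cstar,\emptyset)-\max_{c\ne\cstar}F(c,\emptyset)\Big).
\]
An algorithm has ratio $\alpha\le1$ if its solution always has at least $\alpha$ times the optimal value. In \emph{destructive} control the campaign is directed against $\cstar$. With two candidates this is constructive control for the opponent, so our results cover both versions.

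\section{Hardness Results}
\label{sec:hardness}

This section states our main result, Theorem~\ref{thm:main}, and derives it from a gap reduction for D$k$S, Theorem~\ref{thm:gap}.

\begin{thrm}\label{thm:main}
The following hold for election control in PLTR, even with two candidates and uniform initial distributions.
\begin{enumerate}
\item[(a)] Unless $\NP\subseteq\QP$, for every fixed $\epsilon\in(0,1)$, no quasi-polynomial-time algorithm has ratio $2^{-(\log n)^{1-\epsilon}}$.
\item[(b)] Unless $\NP\subseteq\SUBEXP$, no polynomial-time algorithm has ratio $n^{-1/(\log\log n)^{10}}$ for all large $n$.
\end{enumerate}
Both statements also hold for D$k$S on graphs with $n$ nodes.
\end{thrm}

We reduce from the $\NP$-complete problem of deciding whether a system of quadratic equations over $\FF_2$ has a solution.

\begin{thrm}\label{thm:gap}
There is a deterministic algorithm that, given such a system $\Phi$ of size $N\ge2$ and an integer $h\ge1$, runs in time $2^{O(h\log^9N)}$ and outputs a simple undirected graph with $n\ge2^h$ nodes and integers $B$ and $\theta\ge2^h$ such that:
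\begin{enumerate}
\item[(a)] if $\Phi$ is satisfiable, some set $S$ of at most $B$ nodes has $e(S)\ge\theta$;
\item[(b)] otherwise, every set $S$ of at most $B$ nodes has $e(S)\le2^{-h}\theta$.
\end{enumerate}
\end{thrm}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take the graph of Theorem~\ref{thm:gap}. Following~\cite{ACCD}, replace each edge with two opposite edges of weight $b=n^{-4}$. Let every voter choose each of two candidates with probability $1/2$. Then
\[
\MOV(S)=\Ex\sum_{v\in A}\frac{\iota_v}{1+\iota_v},\qquad \sum_{v\in A}\iota_v=2b\,e(A),\qquad 0\le\iota_v\le1 .
\]
We have $A=S$ unless some threshold is at most $nb$, which has probability at most $n^{-2}$. Hence $e(S)\le\Ex\,e(A)\le e(S)+1$, and
\[
b\,e(S)\le\MOV(S)\le2b\,(e(S)+1).
\]
Run an algorithm whose ratio on this instance exceeds $2^{2-h}$, and let $S$ be its output. If $\Phi$ is satisfiable, then $e(S)>2^{1-h}\theta-1\ge2^{-h}\theta$. Otherwise $e(S)\le2^{-h}\theta$. So counting the edges of $S$ decides $\Phi$. The same is true for an algorithm for D$k$S. It remains to choose $h$, using $h\le\log n=O(h\log^9N)$.

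For (a), let $h=\lceil(\log N)^{10/\epsilon}\rceil$. Then $(\log n)^{1-\epsilon}=O(h^{1-\epsilon}\log^9N)=O(h/\log N)$, which is less than $h-2$ for large $N$. The whole procedure takes quasi-polynomial time.

For (b), fix any $\delta>0$ and let $h=\lceil N^\delta\rceil$. Then $\log\log n\ge\delta\log N$, so $\log n/(\log\log n)^{10}=O(h/\log N)<h-2$ for large $N$. The procedure takes time $2^{O(N^{2\delta})}$. Since $\delta$ is arbitrary, $\NP\subseteq\SUBEXP$.
\end{proof}

The same proof applies to randomized algorithms if $\QP$ and $\SUBEXP$ are replaced with their randomized versions.

\section{The Gap Reduction}
\label{sec:reduction}

We now prove Theorem~\ref{thm:gap}. We first turn $\Phi$ into a linear test for polynomials, and the test into a bipartite graph of \emph{positions} and \emph{constraints}. We then analyze the satisfiable and unsatisfiable cases, and finally balance the two sides of the graph.

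\paragraph{Parameters and Tools.}
Add unused variables to $\Phi$ so that it has $2^\ell-1$ variables, with $3\le\ell=O(\log N)$. Put
\begin{gather*}
r=2\ell,\qquad d=3r,\qquad J=r+2,\qquad D=d(d+1),\qquad\kappa=2D+2,\\
Q=2^{(2\kappa+2)(h+8)},\qquad\eta=Q^{-(\kappa+1)},\qquad q=\eta^{-C_1},
\end{gather*}
where $C_1$ is a sufficiently large absolute integer constant. The numbers $Q$, $4d^3$, and $J(\kappa+1)$ are all at most $1/\eta$. Every lower bound on $q$ used below therefore follows from the choice of $C_1$. Let $\KK_0\subset\KK\subset\FF$ be the fields with $\sqrt Q$, $Q$, and $q$ elements. They have characteristic $2$.

Degree always means total degree. We use the Schwartz--Zippel lemma freely: a nonzero polynomial of degree $d$ vanishes with probability at most $d/|W|$ when its variables are independent and uniform in a set $W\subseteq\FF$. We also use the following weak form of the plane-versus-point theorem.

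\begin{thrm}[Raz and Safra~\cite{RazSafra}; see also~\cite{AS,MR}]\label{thm:ldt}
There is an absolute constant $C_0\ge1$ with the following property. Let $m\ge3$, $d\ge1$, $0<\sigma\le1/2$, and $q\ge(md/\sigma)^{C_0}$. Let $\zeta:\FF_q^m\to\FF_q$ be a function, and assign to each affine plane a polynomial of degree at most $d$ on that plane. Suppose that, for a uniform plane and a uniform point on it, the assigned polynomial agrees with $\zeta$ with probability at least $\sigma$. Then some polynomial of degree at most $d$ agrees with $\zeta$ on at least a $\sigma^{C_0}$ fraction of $\FF_q^m$.
\end{thrm}

\paragraph{A Linear Test.}
Let $\MM=\FF^{d\times2d}$ and $\Pi=\FF^2\times\MM$. A \emph{proof} is a $J$-tuple $f$ of polynomials of degree at most $d$ in $(s,x)\in\Pi$. It is \emph{alternating} if its components do not depend on $s$, are linear in each row of $x$, and vanish when two rows are equal. A \emph{check} is a triple $(x,x',L)$, where $x,x'\in\MM$ and $L:\FF^J\times\FF^J\to\FF^J$ is linear. Given $s,s'\in\FF^2$, a proof \emph{passes} a list of checks if $L(f(s,x),f(s',x'))=0$ for each of them.

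\begin{lemma}\label{lem:test}
From $\Phi$ and $O(d^2)$ independent uniform elements of $\FF$ and $\KK_0$, one can compute in time polynomial in $N$ and $q$ a list of $d$ checks with the following properties. Let $(s,s')$ be a uniform pair of distinct points of $\FF^2$, independent of the checks.
\begin{enumerate}
\item[(a)] If $\Phi$ is satisfiable, some nonzero alternating proof passes with probability at least $Q^{-1/2}$.
\item[(b)] Otherwise, every nonzero proof passes with probability at most $d^2/Q$.
\end{enumerate}
\end{lemma}

\begin{proof}
Consider matrices $M$ over $\FF$ with rows and columns indexed by $0,\dots,2^\ell-1$. Impose $M_{ij}=M_{ji}$ and $M_{ii}=M_{0i}$. Impose also the equations of $\Phi$, with a product of variables $i,j$ replaced by $M_{ij}$, a single variable $i$ by $M_{0i}$, and the constant $1$ by $M_{00}$. Index the entries of $M$ by $\{0,1\}^r$. After removing redundant equations and adding trivial ones, these conditions read
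\begin{equation}\label{eq:linear}
\sum_{a\in\{0,1\}^r}\Gamma(a',a)M_a=0\qquad\text{for all }a'\in\{0,1\}^r,
\end{equation}
with coefficients in $\FF_2$. We extend $\Gamma$ to a multilinear polynomial.

A solution of $\Phi$ gives a solution $M=vv^{\mathsf T}$ of~\eqref{eq:linear} with $v$ binary and $v_0=1$. Conversely, a rank-one solution is a multiple of some $vv^{\mathsf T}$ with $v\ne0$ and $v_i^2=v_0v_i$. Then $v_0\ne0$, and the values $v_i/v_0\in\{0,1\}$ satisfy $\Phi$.

Group the columns of $x\in\MM$ into $d$ consecutive pairs. A $d\times d$ minor is \emph{transversal} if it uses one column from each pair. For $z\in\FF^d$, let $x_z$ be the matrix whose $i$th row has entries $(1-z_i,z_i)$ in the $i$th pair and zeros elsewhere. Substituting $x_z$ for $x$ is a linear bijection from the span of the transversal minors to the multilinear polynomials in $z$.

Name the components of a proof $f_*,f_0,\dots,f_r$. Write $\varphi_i(z)$ for $f_i(s,x_z)$ or $f_i(s',x_z)$, according to whether $x_z$ is the first or the second matrix of the check. Split $z$ as $(z^{(1)},z^{(2)},z^{(3)})\in(\FF^r)^3$. Let $z[i,e]$ be $z$ with the $i$th coordinates of both $z^{(2)}$ and $z^{(3)}$ set to $e$.

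Choose uniformly $C\in\FF^{d\times d}$, $x\in\MM$, $\lambda,z\in\FF^d$, $u\in\FF^\ell$, $u_1,u_2\in\KK_0^\ell$, and $\nu_1,\nu_2\in\KK_0$. Let $\Delta_\lambda$ be the diagonal matrix that multiplies the $i$th pair of columns by $\lambda_i$. The checks are
\begin{gather}
f(s',Cx\Delta_\lambda)=\det(C)\,\lambda_1\cdots\lambda_d\,f(s,x),\label{eq:c1}\\
\varphi_*(z)=\varphi_*(0,0,z^{(3)}),\qquad
\varphi_0(z)=\Gamma(z^{(1)},z^{(2)})\,\varphi_*(z),\qquad\varphi_r(z)=0,\label{eq:c2}\\
\varphi_i(z)=\varphi_i(z[i,0]),\qquad
\varphi_i(z[i,0])=\varphi_{i-1}(z[i,0])+\varphi_{i-1}(z[i,1])\qquad(1\le i\le r),\label{eq:c3}\\
\nu_1\,\varphi_*(0,0,(u_1,u))+\nu_2\,\varphi_*(0,0,(u_2,u))=0.\label{eq:c4}
\end{gather}
Each involves at most two matrices. There are $2r+5\le d$ of them, and we add trivial checks to reach $d$. If the first two equations of~\eqref{eq:c2} and all of~\eqref{eq:c3} hold identically, then
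\begin{equation}\label{eq:sum}
\varphi_r(z)=\sum_{a\in\{0,1\}^r}\Gamma(z^{(1)},a)\,\varphi_*(0,0,a).
\end{equation}

(a) Let $\varphi_*$ be the multilinear extension of $M=vv^{\mathsf T}$ in the variables $z^{(3)}$. Define $\varphi_0=\Gamma\varphi_*$, and define $\varphi_1,\dots,\varphi_r$ by~\eqref{eq:c3}. All these polynomials are multilinear, and $\varphi_r=0$ by~\eqref{eq:linear} and~\eqref{eq:sum}. Let $f$ consist of the corresponding combinations of transversal minors. It is nonzero and alternating, and it always satisfies \eqref{eq:c1}--\eqref{eq:c3}. If $\tilde v$ is the multilinear extension of $v$, then~\eqref{eq:c4} holds whenever $\nu_1\tilde v(u_1)+\nu_2\tilde v(u_2)=0$. Since $\tilde v(u_1),\tilde v(u_2)\in\KK_0$, this has probability at least $Q^{-1/2}$.

(b) The equations \eqref{eq:c1}--\eqref{eq:c3} have degree at most $3d$ in $s,s'$ and the random choices. If one of them is not a polynomial identity, $f$ passes with probability at most $4d/q$, allowing for the condition $s\ne s'$. So assume that all are identities.

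Taking $C$ and $\Delta_\lambda$ to be identity matrices in~\eqref{eq:c1} shows that $f$ does not depend on $s$. Diagonal matrices $C$ show that $f$ is linear in each row, and singular ones show that it is alternating. Its components are therefore combinations of $d\times d$ minors, and varying $\lambda$ shows that only transversal minors occur. If $\varphi_*$ were zero, then all $\varphi_i$, and hence $f$, would be zero. Thus $\varphi_*$ is the multilinear extension of a nonzero matrix $M$. By~\eqref{eq:sum}, $M$ satisfies~\eqref{eq:linear}, so its rank is at least $2$.

Let $\mu(u_1)\in\FF^{2^\ell}$ be the multilinear extension of the rows of $M$, evaluated at $u_1$. For any subspace of dimension at most $1$, some linear functional vanishes on it but not on all rows of $M$. Hence $\mu(u_1)$ lies in that subspace with probability at most $\ell/\sqrt Q$. It follows that $\mu(u_1),\mu(u_2)$ are both zero with probability at most $\ell^2/Q$, and dependent with probability at most $2\ell/\sqrt Q$. If they span a space of dimension $j$, then $\nu_1\mu(u_1)+\nu_2\mu(u_2)=0$ with probability at most $Q^{-j/2}$. If this vector is nonzero, then~\eqref{eq:c4} holds with probability at most $\ell/q$ over $u$. In total, $f$ passes with probability at most $(\ell+1)^2/Q+\ell/q\le d^2/Q$.
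\end{proof}

\paragraph{Positions and Blocks.}
A \emph{view} is a $J$-tuple of polynomials of degree at most $d$ in $s=(s_1,s_2)$. We identify views with their coefficient vectors in $\FF^p$, where $p=J\binom{d+2}2$. A matrix $H=(H^0|H^1|H^2)\in\FF^{d\times6d}$ defines the affine map $H(s)=H^0+s_1H^1+s_2H^2$ from $\FF^2$ to $\MM$. Its graph is a plane in $\Pi$. The restriction of a proof $f$ to this plane is the view $f[H]$ given by $s\mapsto f(s,H(s))$.

Let $\mathcal U$ be the set of matrices $(X|Z)$ with $X\in\FF^{(d+1)\times6d}$ and $Z\in\FF^{(d+1)\times p}$, with rows numbered $0,\dots,d$. The group $\mathrm{GL}_{d+1}(\FF)$ acts on $\mathcal U$ by
\begin{equation}\label{eq:action}
C\cdot(X|Z)=\big(CX\,\big|\,\det(C)^{-1}CZ\big).
\end{equation}
A \emph{position} is an orbit in which $X$ has rank $d+1$. The action on these orbits is free, so they all have the same size. The \emph{density} of a set of positions is the fraction of $\mathcal U$ that it covers.

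We also write an element of $\mathcal U$ as $(\beta,w)$, where $w\in\FF^{6d+p}$ is row $0$ and the \emph{block} $\beta$ consists of the other $d$ rows. The first $6d$ columns of $\beta$ form a matrix $H$, which defines the \emph{plane of} $\beta$. The block goes \emph{through} $(s,x)\in\Pi$ if $H(s)=x$.

\paragraph{Constraints.}
Fix distinct $\tau_1,\dots,\tau_d\in\KK$, and let $T=\KK\setminus\{\tau_1,\dots,\tau_d\}$. A \emph{constraint} is an outcome of all the random choices in the following experiment. Every choice is uniform.
\begin{enumerate}
\item Generate checks $(x_j,x'_j,L_j)$, $1\le j\le d$, by Lemma~\ref{lem:test}. Choose affinely independent $s,s',s^*\in\FF^2$, and choose $x^*\in\MM$.
\item Choose $\MM$-valued polynomials $x(t),x'(t)$ of degree at most $d+1$, subject to $x(\tau_j)=x_j$ and $x'(\tau_j)=x'_j$ for all $j$. Choose an $\FF^{d\times p}$-valued polynomial $Z(t)$ of degree at most $1$. Define $H_t$ by
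\[
H_t(s)=x(t),\qquad H_t(s')=x'(t),\qquad H_t(s^*)=x^*,
\]
and let $\beta_t=(H_t|Z(t))$.
\item Define linear maps $R_0,\dots,R_d:\FF^{6d}\times\FF^p\to\FF^J$ by
\[
R_0(\xi,y)=y(s^*),\qquad R_j(\xi,y)=L_j(y(s),y(s'))\quad(j\ge1),
\]
where $y$ is read as a view. Choose an $\FF^{6d+p}$-valued polynomial $w^\circ(t)$ of degree at most $D+1$, an $\FF^J$-valued polynomial $a_0(t)$ of degree at most $\kappa-1$, and $a_1,\dots,a_d\in\FF^J$. Put
\begin{equation}\label{eq:w}
w(t)=w^\circ(t)+R_0^{\mathsf T}a_0(t)+\sum_{j=1}^d\frac{R_j^{\mathsf T}a_j}{t-\tau_j}.
\end{equation}
\end{enumerate}
The constraint is adjacent to every position that contains $(\beta_t,w(t))$ for some $t\in T$. Let $\Omega$ be the set of constraints. The experiment samples $\Omega$ uniformly, and both $|\Omega|$ and $|\mathcal U|$ are at most $q^{O(d^5)}$.

The entries of $\beta_t$ have degree at most $d+1$ in $t$. Each entry of $x(t)$, $x'(t)$, and $Z(t)$ has two free coefficients, so its values at two distinct points of $T$ are independent and uniform. This gives two properties.
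\begin{enumerate}
\item[(P1)] For $t\in T$, the pair $(\beta_t,w(t))$ is uniform in $\mathcal U$ and independent of the checks and of $s,s',s^*$.
\item[(P2)] The point $o=(s^*,x^*)$ is uniform in $\Pi$. Given Step~1, for distinct $t,t'\in T$ the blocks $\beta_t,\beta_{t'}$ are independent uniform blocks through $o$.
\end{enumerate}

\paragraph{The Satisfiable Case.}
An alternating proof assigns a well-defined field element to each position. We select the positions where this element has trace zero.

\begin{lemma}\label{lem:yes}
If $\Phi$ is satisfiable, there is a set $U$ of positions of density at most $2/Q$ such that at least $\frac12Q^{-\kappa-1/2}|\Omega|$ constraints have $|T|$ distinct neighbors in $U$.
\end{lemma}

\begin{proof}
Let $f$ be the proof of Lemma~\ref{lem:test}(a). Each coordinate of $f[H]$ is an alternating multilinear function of the rows of $H$. In characteristic $2$ it is therefore also symmetric. Let $X_{-i}$ be $X$ without row $i$, let $Z_i$ be row $i$ of $Z$, and put
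\[
\Lambda(X|Z)=\sum_{i=0}^d\ip{f[X_{-i}]}{Z_i}.
\]
This function is linear in each row of $(X|Z)$. If two rows are equal, the two terms with their indices cancel and all other terms vanish. Hence $\Lambda(CX|CZ)=\det(C)\Lambda(X|Z)$. As $\Lambda$ is also linear in $Z$, it is invariant under~\eqref{eq:action}.

Let $U$ be the set of positions with $\Tr_{\FF/\KK}\Lambda=0$. Whenever $f[X_{-0}]\ne0$, the value $\Lambda$ is uniform as $Z_0$ varies. So the density of $U$ is at most $1/Q+d/q\le2/Q$.

Fix Steps 1 and 2, and suppose that $f$ passes. By multilinearity, $\Lambda(\beta_t,w)=\ip{Y(t)}{w}$ for a vector polynomial $Y$ of degree at most $D$, whose last $p$ coordinates are $f[H_t]$. Now $R_0Y(t)=f(s^*,x^*)$ is constant, and $R_jY(\tau_j)=0$ for $j\ge1$. By~\eqref{eq:w}, $\Lambda(\beta_t,w(t))$ is a polynomial in $t$ of degree at most $\kappa-1$. Its $\kappa$ coefficients are linear in the choices of Step~3, so their traces all vanish with probability at least $Q^{-\kappa}$. In that event $\Tr_{\FF/\KK}\Lambda(\beta_t,w(t))=0$ for every $t\in T$, because $T\subseteq\KK$. This happens for at least a $Q^{-\kappa-1/2}$ fraction of the constraints.

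It remains to discard degenerate constraints. By (P1), the $X$-part of $(\beta_t,w(t))$ has deficient rank with probability at most $q^{d+1-6d}\le1/q$. If $t\ne t'$ give the same position, then the first row of $H_{t'}$ lies in the row space of that $X$-part. By (P2), this row is conditionally uniform in an affine space of dimension $4d$, so the probability is at most $q^{d+1-4d}\le1/q$. We thus discard at most a fraction $Q^2/q\le\frac12Q^{-\kappa-1/2}$.
\end{proof}

\paragraph{The Unsatisfiable Case.}
Fix a set $U$ of positions of density at most $2/Q$. Let $I:\mathcal U\to\{0,1\}$ be the indicator of their union, which is invariant under~\eqref{eq:action}. Let $\psi(a)=(-1)^{\Tr_{\FF/\FF_2}a}$. For a block $\beta$ and a \emph{frequency} $\chi=(\xi,y)\in\FF^{6d}\times\FF^p$, put
\[
\hat I_\beta(\chi)=\Ex_w\big[I(\beta,w)\,\psi(\ip{\chi}{w})\big].
\]
We call $y$ the view of $\chi$. We have $|\hat I_\beta(\chi)|\le\hat I_\beta(0)$, and Parseval's identity gives $\sum_\chi\hat I_\beta(\chi)^2=\hat I_\beta(0)\le1$. A block is \emph{regular} if
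\[
\hat I_\beta(0)\le3/Q\qquad\text{and}\qquad|\hat I_\beta(\xi,0)|\le\eta^3\quad\text{for all }\xi\ne0 .
\]
The next lemma is the reason for taking orbits as positions.

\begin{lemma}\label{lem:regular}
A uniform block is regular with probability at least $1-\eta$.
\end{lemma}

\begin{proof}
Consider the Fourier expansion of $I$ on all of $\mathcal U$. Its frequencies are matrices $\Theta$ with rows $\Theta_0,\dots,\Theta_d$. By invariance, $I$ is unchanged when a multiple of row $0$ is added to a row $i\ge1$. Hence the coefficient of $\Theta$ is unchanged when $\Theta_0$ is replaced with $\Theta_0+\lambda\Theta_i$.

Fix a set of columns. Consider those $\Theta$ whose restriction to these columns is nonzero, but is zero in row $0$. For each of them, let $i$ be the first nonzero row of the restriction. The map that sends $(\Theta,\lambda)$ to the result of the replacement above is injective. By Parseval's identity, the squared coefficients of these $\Theta$ sum to at most $1/q$.

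Apply this first to the set of all columns. It shows that $\hat I_\beta(0)$ has variance at most $1/q$. Its mean is at most $2/Q$, so $\hat I_\beta(0)\le2/Q+q^{-1/4}\le3/Q$ except with probability $q^{-1/2}$.

Next apply it to the columns of $Z$. With $I'=\Ex_{Z_0}I$ and $I''=\Ex_ZI$, we get $\Ex(I'-I'')^2\le1/q$. So, except with probability $q^{-1/2}$ over $\beta$, we have $\Ex_{X_0}(I'-I'')^2\le q^{-1/2}$, where $X_0$ is row $0$ of $X$. By~\eqref{eq:action}, $I''(CX)=I''(X)$ for every invertible $C$. In particular, $I''$ is unchanged when $X_0$ is multiplied by a nonzero scalar. For fixed $\beta$, its Fourier coefficients in $X_0$ are thus equal at the $q-1$ nonzero multiples of any $\xi\ne0$, and so have absolute value at most $(q-1)^{-1/2}$. Therefore
\[
|\hat I_\beta(\xi,0)|=\big|\Ex_{X_0}[I'\,\psi(\ip{\xi}{X_0})]\big|\le q^{-1/4}+(q-1)^{-1/2}\le\eta^3
\]
for all $\xi\ne0$. The total failure probability is at most $2q^{-1/2}\le\eta$.
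\end{proof}

We also need a list version of Theorem~\ref{thm:ldt}, which we derive by a standard argument.

\begin{lemma}\label{lem:list}
Assign to each block $\beta$ a list $\mathcal L(\beta)$ of at most $\eta^{-3}$ polynomials in $s$ of degree at most $d$. There is a set $\mathcal G$ of polynomials on $\Pi$ of degree at most $d$ with the following properties. Let $o=(s^*,x^*)$ be uniform in $\Pi$, and let $\beta,\beta'$ be independent uniform blocks through $o$.
\begin{enumerate}
\item[(a)] With probability at least $1-\eta$, the members of $\mathcal G$ take distinct values at $o$.
\item[(b)] With probability at least $1-4\eta$, every member of $\mathcal L(\beta)$ that agrees at $s^*$ with a member of $\mathcal L(\beta')$ is the restriction of a member of $\mathcal G$ to the plane of $\beta$.
\end{enumerate}
\end{lemma}

\begin{proof}
Call a value \emph{popular} at $o$ if, with probability at least $\eta^4$ over $\beta'$ through $o$, some member of $\mathcal L(\beta')$ takes that value at $s^*$. Each point has at most $\eta^{-7}$ popular values. Let $\rho=\eta^{13C_0}/2$. Let $\mathcal G$ consist of the polynomials $g$ of degree at most $d$ such that $g(o)$ is popular for at least a $\rho$ fraction of the points $o$.

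Put $m_0=\lceil2\eta^{-7}/\rho\rceil$. By the choice of $q$, we have $m_0^2d/q\le\eta^4$. If $\mathcal G$ had $m_0$ distinct members, the average number of popular values would be at least $m_0\rho-m_0^2d/q>\eta^{-7}$. So $|\mathcal G|<m_0$, and a union bound over pairs gives (a).

Call a popular value at $o$ \emph{unexplained} if it differs from $g(o)$ for all $g\in\mathcal G$. Call a plane \emph{exceptional} if some polynomial of degree at most $d$ takes unexplained values on at least an $\eta^4$ fraction of it. We claim that the plane of a uniform block is exceptional with probability less than $\eta$.

Suppose not. Choose $\zeta(o)$ uniformly among the unexplained values at $o=(s,x)$, and put $\zeta(o)=s_1^{d+1}$ if there are none. The planes of blocks are equally likely, and they make up at least half of all planes in $\Pi$. Assign to each exceptional plane a polynomial witnessing that it is exceptional. For some choice of $\zeta$, the agreement probability in Theorem~\ref{thm:ldt} is then at least $\frac12\eta\cdot\eta^4\cdot\eta^7\ge\eta^{13}$. So some $g$ of degree at most $d$ agrees with $\zeta$ on at least a $2\rho$ fraction of $\Pi$. It agrees with $s_1^{d+1}$ on at most a fraction $(d+1)/q\le\rho$. Thus $g$ takes unexplained values on at least a $\rho$ fraction of $\Pi$. This puts $g$ in $\mathcal G$, contradicting the definition of an unexplained value.

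We now prove (b). By the independence of $\beta'$ and $\beta$ given $o$, an agreement at an unpopular value has probability at most $\eta^{-3}\eta^4=\eta$. Next, $\beta$ is uniform, and $s^*$ is uniform and independent of $\beta$. Suppose that the plane of $\beta$ is not exceptional. A member of $\mathcal L(\beta)$ that is not the restriction of a member of $\mathcal G$ then takes a popular value at $s^*$ with probability at most $\eta^4+m_0d/q\le2\eta^4$. Summing over the list gives $2\eta$. The total failure probability is at most $\eta+\eta+2\eta$.
\end{proof}

We can now show that $\kappa+1$ neighbors of a random constraint lie in $U$ not much more often than independent positions would.

\begin{lemma}\label{lem:moment}
If $\Phi$ is unsatisfiable, then for all distinct $t_0,\dots,t_\kappa\in T$,
\[
\Ex\prod_{i=0}^{\kappa}I(\beta_{t_i},w(t_i))\le(8/Q)^{\kappa+1}.
\]
\end{lemma}

\begin{proof}
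Write $\beta_i=\beta_{t_i}$ and $\gamma_i=\prod_{j\ne i}(t_i-t_j)^{-1}$. By Lagrange interpolation, $\sum_i\gamma_iv_i=0$ if and only if $(v_i)_i$ is the vector of values of a polynomial of degree less than $\kappa$ at the points $t_i$.

\emph{Fourier expansion.} Fix Steps 1 and 2, expand each factor, and average over Step~3. A tuple of frequencies $(\chi_0,\dots,\chi_\kappa)$ survives only if $\sum_i\ip{\chi_i}{w(t_i)}=0$ for all choices in that step. We examine the three parts of~\eqref{eq:w}.

The vectors $(\gamma_iY(t_i))_i$ with $\deg Y\le D$ are orthogonal to the evaluations of polynomials of degree at most $D+1$. Since $(D+1)+(D+2)=\kappa+1$, they form the whole orthogonal complement. Varying $w^\circ$ therefore forces $\chi_i=\gamma_iY(t_i)$ for a vector polynomial $Y$ of degree at most $D$. In the same way, varying $a_0$ forces $R_0Y(t_i)$ to be independent of $i$. Varying $a_j$ for $j\ge1$ gives
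\[
0=\sum_i\frac{\gamma_i\,R_jY(t_i)}{t_i-\tau_j}=R_jY(\tau_j)\sum_i\frac{\gamma_i}{t_i-\tau_j}.
\]
The last sum is nonzero. Otherwise $1/(t-\tau_j)$ would agree at all $t_i$ with a polynomial $P$ of degree less than $\kappa$, and the nonzero polynomial $(t-\tau_j)P(t)-1$ would have $\kappa+1$ roots. So $R_jY(\tau_j)=0$.

Let $\mathcal Y$ be the set of polynomials $Y$ that satisfy these conditions. The conditional expectation of the product is at most
\begin{equation}\label{eq:fourier}
\sum_{Y\in\mathc Y}\ \prod_{i=0}^\kappa\big|\hat I_{\beta_i}(\gamma_iY(t_i))\big|.
\end{equation}

\emph{Light terms.} Call $\chi$ \emph{heavy} at $\beta$ if $|\hat I_\beta(\chi)|>\eta$. A block has at most $\eta^{-2}$ heavy frequencies. Call $Y$ heavy if $\gamma_iY(t_i)$ is heavy at $\beta_i$ for every $i$.

Consider the terms of~\eqref{eq:fourier} whose $i$th factor is at most $\eta$. Split the other $\kappa$ indices into two sets of size $D+1$. The values on either set determine $Y$. By Cauchy--Schwarz and Parseval, these terms sum to at most $\eta$. All non-heavy terms together therefore contribute at most $(\kappa+1)\eta$.

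\emph{Decoding the heavy terms.} Let $\mathcal L(\beta)$ consist of all components of the views $\gamma_i^{-1}y$, where $0\le i\le\kappa$ and $y$ is the view of a heavy frequency at $\beta$. Its size is at most $J(\kappa+1)\eta^{-2}\le\eta^{-3}$. Let $\mathcal G$ be given by Lemma~\ref{lem:list}. It depends on $U$ and the $t_i$, but not on the random constraint.

Call the outcome of Steps 1 and 2 \emph{good} if all $\beta_i$ are regular, the event in Lemma~\ref{lem:list}(a) holds, and the event in Lemma~\ref{lem:list}(b) holds for every pair $(\beta_i,\beta_{i+1})$, with indices modulo $\kappa+1$. By (P1) and (P2), the other outcomes have probability at most $6(\kappa+1)\eta$. They contribute at most this amount to the expectation in the lemma.

Fix a good outcome and a heavy $Y\in\mathcal Y$. The views of the $Y(t_i)$ have a common value at $s^*$. So each of their components is the restriction of a member of $\mathcal G$. The members of $\mathcal G$ differ at $o$, so this member does not depend on $i$. Thus there is a proof $f\in\mathcal G^J$ such that the view of $Y(t)$ equals $f[H_t]$ at $t=t_0,\dots,t_\kappa$. Both have degree at most $D$ in $t$, so they are equal for all $t$. The conditions $R_jY(\tau_j)=0$ now say that $f$ passes the checks.

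If $f=0$, regularity implies that every $Y(t_i)$ is zero. This single term contributes at most $(3/Q)^{\kappa+1}$.

\emph{The weight of a nonzero proof.} For a view $y$, let $\mathcal H$ be the set of heavy frequencies at $\beta$ with view $y$, and put $W_\beta(y)=\sum_{\chi\in\mathcal H}\hat I_\beta(\chi)^2$. We claim that
\begin{equation}\label{eq:bessel}
W_\beta(y)\le(4/Q)^2\qquad\text{if $\beta$ is regular}.
\end{equation}
This is Bessel's inequality for almost orthogonal characters. Let $P(w)=\sum_{\chi\in\mathcal H}\hat I_\beta(\chi)\psi(\ip{\chi}{w})$. For distinct $\chi,\chi'\in\mathcal H$, the frequency $\chi+\chi'$ is nonzero and has view zero. Regularity gives
\[
\Ex_w[I(\beta,w)P(w)^2]=\sum_{\chi,\chi'\in\mathcal H}\hat I_\beta(\chi)\hat I_\beta(\chi')\hat I_\beta(\chi+\chi')\le\Big(\frac3Q+|\mathcal H|\eta^3\Big)W_\beta(y)\le\frac4Q\,W_\beta(y).
\]
Since $W_\beta(y)=\Ex_w[I(\beta,w)P(w)]$, Cauchy--Schwarz yields $W_\beta(y)^2\le\frac3Q\cdot\frac4Q\,W_\beta(y)$, which proves~\eqref{eq:bessel}.

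Put $W_i(f)=W_{\beta_i}(\gamma_if[H_{t_i}])$, and consider the heavy terms that decode to a given $f$. Bound their last factor by $4/Q$, and apply Cauchy--Schwarz to the two halves of the other indices as before. These terms sum to at most
\begin{equation}\label{eq:weight}
\frac4Q\prod_{i=0}^{\kappa-1}W_i(f)^{1/2}\le\Big(\frac4Q\Big)^{\kappa-1}\frac{W_0(f)+W_1(f)}2 .
\end{equation}

\emph{Summing over proofs.} Let $\sigma_i$ be the indicator that the members of $\mathcal G$ have distinct restrictions to the plane of $\beta_i$. It equals $1$ on good outcomes. When $\sigma_i=1$, distinct $f\in\mathcal G^J$ give distinct views, so Parseval's identity yields $\sum_f\sigma_iW_i(f)\le\hat I_{\beta_i}(0)$. The quantity $\sigma_iW_i(f)$ depends only on $\beta_i$. By (P1), it is independent of whether $f$ passes. Lemma~\ref{lem:test}(b) therefore gives
\[
\Ex\sum_{0\ne f\in\mathcal G^J}\mathbf 1[f\text{ passes}]\,\sigma_iW_i(f)\le\frac{d^2}Q\,\Ex\,\hat I_{\beta_i}(0)\le\frac{2d^2}{Q^2}.
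\]
By~\eqref{eq:weight}, the nonzero proofs contribute at most $d^2(4/Q)^{\kappa+1}$ in expectation.

Adding all contributions, the expectation in the lemma is at most
\[
7(\kappa+1)\eta+(1+d^2)(4/Q)^{\kappa+1}\le(8/Q)^{\kappa+1},
\]
because $\eta=Q^{-(\kappa+1)}$ and $\kappa>2d^2$.
\end{proof}

\paragraph{Balancing the Two Sides.}
It remains to turn Lemma~\ref{lem:moment} into a bound on edges, and to merge the budgets for positions and constraints into one.

\begin{proof}[Proof of Theorem~\ref{thm:gap}]
Let $n_1$ be the largest size of a set of positions with density at most $2/Q$, and let $n_2=\lceil\frac12Q^{-\kappa-1/2}|\Omega|\rceil$. If $\Phi$ is satisfiable, Lemma~\ref{lem:yes} gives at most $n_1$ positions and $n_2$ constraints that span $n_2|T|\ge n_2Q/2$ edges.

Suppose that $\Phi$ is unsatisfiable. Take a set $U$ of at most $n_1$ positions and a set $\Omega'$ of at most $n_2$ constraints. For a constraint $\omega$, let $m_\omega$ be the number of $t\in T$ with $I(\beta_t,w(t))=1$. Summing Lemma~\ref{lem:moment} over the at most $Q^{\kappa+1}$ ordered tuples of distinct elements of $T$ gives
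\[
\Ex_\omega\big[\max\{m_\omega-\kappa,0\}^{\kappa+1}\big]\le\Ex_\omega\big[m_\omega(m_\omega-1)\cdots(m_\omega-\kappa)\big]\le8^{\kappa+1}.
\]
By H\"older's inequality, the number of edges between $U$ and $\Omega'$ is at most
\begin{equation}\label{eq:edges}
\kappa n_2+8n_2\Big(\frac{|\Omega|}{n_2}\Big)^{1/(\kappa+1)}
\le\kappa n_2+16\,n_2Q^{1-1/(2\kappa+2)}\le17\cdot2^{-h-8}\,n_2Q .
\end{equation}

Replace each position with $n_2$ copies and each constraint with $n_1$ copies. Join two copies when their originals are adjacent. Output this graph, with $B=2n_1n_2$ and $\theta=n_1n_2^2Q/2$. In the satisfiable case, all copies of the solution above form a set of at most $B$ nodes with at least $\theta$ edges.

In the unsatisfiable case, take any set $S$ of at most $B$ nodes, and record the fraction of the copies of each original that it contains. These fractions sum to at most $2n_1$ over the positions and to at most $2n_2$ over the constraints. The quantity $e(S)/(n_1n_2)$ is bilinear in them, so its maximum under these two bounds is attained when all fractions are $0$ or $1$. Split each of the two resulting sets into two parts, of sizes at most $n_1$ and $n_2$ respectively. By~\eqref{eq:edges},
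\[
e(S)\le4n_1n_2\cdot17\cdot2^{-h-8}n_2Q=136\cdot2^{-h-8}\,\theta\le2^{-h}\theta .
\]

Clearly $n,\theta\ge2^h$. The fields, the orbits, and the graph can be built by exhaustive enumeration in time $q^{O(d^5)}$. Since $\log q=O(hd^4)$ and $d=O(\log N)$, this is $2^{O(h\log^9N)}$.
\end{proof}

\section{Conclusions and Future Work}

Unless $\NP$ has quasi-polynomial-time algorithms, an efficient controller in the PLTR model loses an almost-polynomial factor in the worst case, already with two candidates. This conclusion, and the corresponding one for Densest $k$-Subgraph, no longer needs ETH or a near-exponential substitute.

Two questions remain. The first is whether our reduction can be composed with an inner verifier to run in polynomial time and so prove $\NP$-hardness. The second is whether a fixed polynomial factor can be excluded. Here the gap is $n^{\Omega(1/\log^9N)}$, where $N$ is the size of the original system, and a polynomial factor would require removing this dependence on $N$.

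\end{document}
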